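# Meta Learning in Bandits beyond Affine Subspaces: The Minimax Regret of Every Shared Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandit tasks whose parameters concentrate around a known set, which may be an affine subspace, a curved manifold or any other compact set. For every such set, we determine the minimax transfer regret under adaptive arm sets, up to an additive $\sqrt n$ and factors logarithmic in the horizon $n$ alone. The answer is governed by how well a few parallel affine subspaces approximate the set. The $p\sqrt n$ guarantee for $p$-dimensional affine subspaces therefore does not extend to manifolds: a curve of bounded curvature can cost $n^{3/5}$, and the manifold of rank-one matrices costs $p^{3/2}\sqrt n$. The lower bounds hold after any amount of meta-training.

## 1 Introduction

A recommender system meets its users one after another, and each user poses a new contextual bandit task. When preferences vary along only a few degrees of freedom, experience with earlier users should shorten the exploration needed for the next one.

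Bilaj, Dhouib and Maghsudi (2024) formalize this by letting the task parameters in $\mathbb R^d$ concentrate around a $p$-dimensional affine subspace, with variance $\varepsilon^2$ in the remaining $q=d-p$ directions. When the subspace is known, their Theorem 1 states the transfer regret bound
$$
\mathcal O\Big(\sqrt n\,\big(p\log(1+n/p)+q\log(1+n\varepsilon/q)\big)\Big). \tag{1}
$$
They propose extending the approach to tasks near a low-dimensional manifold.

In this work, we determine how far any such extension can go. For a compact set $M$, let $e_{D,H}(M)$ be the error of approximating $M$ by $2^H$ translates of one $D$-dimensional subspace. We prove that the minimax transfer regret is
$$
\max_{D,H\ge1}\min\Big\{\sqrt{nDH},\ n\,e_{D,H}(M)\Big\}+\min\{n\varepsilon,\ d\sqrt n\}, \tag{2}
$$
up to powers of $\log n$ and an additive $\sqrt n$. No smoothness, convexity or symmetry of $M$ is required. Three consequences follow.

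- The second term of (1) can be replaced by the second term of (2), and this is optimal up to logarithms.
- For $C^s$ manifolds of dimension $p$, the best guarantee free of $d$ has order $n^{(s+p)/(2s+p)}$.
- Linear widths and covering numbers, taken separately, do not determine the regret.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 introduces the approximation numbers. Sections 5 and 6 give the upper and lower bounds, and Section 7 works out examples. All proofs are in the appendix.

## 2 Related Work

Most work on shared structure in linear bandits assumes a flat subspace. Besides Bilaj et al. (2024), this includes the multi-task analysis of Hu et al. (2021) and the sequential algorithms of Duong et al. (2024, 2026). These papers study the cost of learning the subspace. We study the cost that remains once a structure of any shape is known. Manifolds also appear in Gaussian process bandits (Dorn et al., 2026), where they contain the arms rather than the parameters.

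Several nonlinear parameter sets have been treated individually. For sparse vectors, the upper bound of Abbasi-Yadkori et al. (2012) is matched in Lattimore and Szepesvári (2020, Chapter 24). For $m\times m$ matrices of rank $r$, Jun et al. (2019) and Lu et al. (2021) obtain bounds of order $m^{3/2}\sqrt{rn}$. Jin (2026) determines the effect of the number of arms under adaptive arm sets, for an unstructured parameter.

The closest general results multiply a measure of exploration difficulty by a metric entropy. This is the form of the eluder dimension bound of Russo and Van Roy (2013), and of the upper bounds based on the decision-estimation coefficient (Foster et al., 2021, 2023). The accompanying lower bounds omit the entropy factor, which leaves a polynomial gap. To our knowledge, (2) is the first characterization that closes this gap for every parameter set of a linear bandit.

Our upper bound builds on the information ratio of Russo and Van Roy (2016) and its quantized version by Dong and Van Roy (2018). Gouverneur et al. (2024) chain this argument over resolutions, whereas we keep the resolution fixed and trade dimension against entropy. We pass from Bayesian to minimax regret as in Bubeck et al. (2015), and we use the two-level regularizer of Jun et al. (2019) and Bilaj et al. (2024). The lower bound uses Auerbach's maximal-volume argument, the optimal designs of Kiefer and Wolfowitz (1960), and the multi-armed bound of Auer et al. (2002). Its main new ingredients are Lemma 4 and the arm sets of Section 6.3.

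## 3 Problem Formulation

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. A task parameter $\theta^*\in\mathbb B$ is drawn from a distribution $\rho$. In round $k\le n$, the environment offers a nonempty compact arm set $\mathcal A_k\subset\mathbb B$, which may depend on earlier arms and rewards. The agent selects $x_k\in\mathcal A_k$ and observes $r_k=x_k^\top\theta^*+\epsilon_k$. The noise is i.i.d., centered and $1$-subgaussian.

**Assumption 1.** For a nonempty compact set $M\subset\mathbb B$ and some $\varepsilon\in[0,1]$,
$$\mathbb E_{\theta^*\sim\rho}\big[\operatorname{dist}(\theta^*,M)^2\big]\le\varepsilon^2 .$$

For flat $M$, the parameter $\varepsilon^2$ plays the role of $\mathrm{Var}_\rho$ in Bilaj et al. (2024). The expected transfer regret is
$$
\mathcal R(n)=\mathbb E_{\theta^*\sim\rho}\,\mathbb E\sum_{k=1}^n\Big(\max_{x\in\mathcal A_k}x^\top\theta^*-x_k^\top\theta^*\Big).
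$$
We write $\mathcal R^*(n,M,\varepsilon)$ for its minimax value. The infimum runs over agents that know $n$, $M$ and $\varepsilon$. The supremum runs over all $\rho$ satisfying Assumption 1, all noise laws and all rules for choosing arm sets.

Throughout, $L=\log(2n)$, and $c,C>0$ are absolute constants whose values may change. The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $L$.

## 4 Approximation by Parallel Subspaces

**Definition 1.** For integers $D,H\ge1$, let $e_{D,H}(M)$ be the infimum of all $\delta>0$ such that
$$M\subset F+N+\delta\,\mathbb B$$
for a linear subspace $F$ with $\dim F\le D$ and a set $N$ with $|N|\le2^H$. Define
$$
\Psi_n(M)=\max_{D,H\ge1}\min\big\{\sqrt{nDH},\ n\,e_{D,H}(M)\big\}.
$$

Restricting to $N=\{0\}$ gives the Kolmogorov width $w_D(M)$, so $e_{D,H}(M)\le w_D(M)\le1$. Restricting to $F=\{0\}$ gives the entropy numbers. The following estimates are convenient for evaluating $\Psi_n$.

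**Lemma 1.**

- (a) Let $D_0,H_0\ge1$. If $M$ lies in a subspace of dimension $D_0$ and is covered by $2^{H_0}$ balls of radius $1/n$, then $\Psi_n(M)\le\sqrt{nD_0H_0}$.
- (b) If $M$ contains a $p$-dimensional disc of radius $a$, with $p\ge2$, then $e_{D,D}(M)\ge a/2$ for $D=\lfloor p/2\rfloor$.
- (c) If $M$ contains the unit spheres of $m$ mutually orthogonal $p$-dimensional subspaces, with $p\ge4$, then $e_{D,H}(M)\ge1/12$ for $D\le mp/4$ and $H\le p/4$.

## 5 Upper Bound with Thompson Sampling

### 5.1 Basics of the Information Ratio

Given a prior, Thompson sampling plays the best arm of a parameter drawn from the posterior. If the parameter lies in dimension $D$ and has entropy $H$, its Bayesian regret is at most of order $\sqrt{nDH}$. Applied directly, this multiplies the full dimension of $M$ by its full entropy, even when the two come from different parts of $M$.

### 5.2 Thompson Sampling along a Chain of Subspaces

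We use a sequence of approximations $F_j+N_j$ in which the dimension halves and the entropy doubles at each step. We reveal, level by level, which translate of $F_j$ is close to $\theta^*$.

Once level $j-1$ is known, the next change of the conditional mean is almost parallel to $F_{j-1}$. Level $j$ is therefore charged only $\dim F_{j-1}$ times the entropy revealed so far. This product stays essentially constant along the chain.

### 5.3 Analysis

The next lemma ensures that the approximation errors are not multiplied by the dimension.

**Lemma 2.** Let $(x^*,\xi)$ be a finitely supported random pair in $\mathbb B\times\mathbb R^d$, and let $x$ be an independent copy of $x^*$. For every subspace $F$ with $\dim F\le D$, where $D\ge1$,
$$
\mathbb E\,\xi^\top x^*\le\sqrt{2D\,\mathbb E(\xi^\top x)^2}+\sqrt{2\,\mathbb E\operatorname{dist}(\xi,F)^2}.
$$

**Theorem 1.** For all $M$, $\varepsilon$ and $n$,
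$$
\mathcal R^*(n,M,\varepsilon)\le CL^{3/2}\Big(\Psi_n(M)+\min\{n\varepsilon,d\sqrt n\}+\sqrt n\Big).
$$

**Remark 1.** The agent does not know $\rho$. It is obtained from the minimax theorem for a finite game, and we do not claim that it is computationally efficient.

## 6 Lower Bound with Adaptive Arm Sets

In this section, the noise is standard Gaussian.

### 6.1 Basics: Fixed Arm Sets

A set of large Kolmogorov width always contains a multi-armed bandit.

**Lemma 3.** For every $D\ge1$, there are a distribution $\rho$ on $M$ and a fixed set of at most $D+1$ arms on which every agent has
$$\mathcal R(n)\ge\tfrac18\min\{\sqrt{nD},\ n\,w_D(M)\}.$$

The difficulty is to gain the further factor $\sqrt H$.

### 6.2 Construction of the Tasks

We extract finite pieces of $M$ that remain jointly high-dimensional even after each piece is reduced to an exponentially small fraction of itself. Put $\ell=\lceil4\log_2(13n)\rceil$. For nonnegative weights $a$ on a finite set of vectors, write
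$$X_a=\sum_za(z)\,zz^\top,\qquad |a|=\sum_za(z).$$

**Lemma 4.** Suppose that $d\le n$, $n^{-1/2}\le\delta\le1/2$, $e_{D,H}(M)>\delta$ and $H\ge160\ell^2$. Put $h=H/(2\ell)$ and $R=12/\delta$. There are finite pieces $S_1,\dots,S_K\subset\{R\theta:\theta\in M\}$ and numbers $\gamma_j\ge h$, with sum $\Gamma\in[D/(8\ell),\,nR^2]$, that have the following properties.

- (i) If $\pi$ spreads mass $\gamma_j$ uniformly over each $S_j$, then $\log\det(I+X_\pi)\le7\ell\Gamma$.
- (ii) Say that a matrix $G\succeq I$ *captures* $S_j$ if at least a fraction $2^{-h}$ of its points satisfy $z^\top G^{-1}z\le1/(8\ell)$. Then, for every $G\succeq I$,
$$\sum_{j:\ G\text{ captures }S_j}\gamma_j\le4\log\det G .$$

We treat the pieces as disjoint by labeling their points. The hard task is $\theta^*=z/R$ with $z\sim\pi/\Gamma$.

### 6.3 Construction of the Arm Sets

The environment keeps a mass for every point, initially $\pi(z)$, and marks every point as active. Round $k$ has three steps.

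1. Let $\mu$ be the current masses, restricted to the active points. While some active $z$ has $z^\top(I+X_\mu)^{-1}z>168\ell$, deactivate the first such point and recompute $\mu$. Call the result $\mu_k$ and put $G_k=I+X_{\mu_k}$.
2. Offer
$$
\mathcal A_k=\Big\{x:\ x^\top G_kx\le\frac1{4\ell^2},\quad x^\top\sum_{z\in S_j}\mu_k(z)\,z=0\ \text{ for all }j\Big\}.
$$
3. Put $s_k(z)=x_k^\top z/R$. Multiply the mass of each active point by $\exp(s_k(z)r_k-s_k(z)^2/2)$. The masses of inactive points stay frozen.

This rule depends only on the history, and $0\in\mathcal A_k\subset\mathbb B$. The ellipsoid limits the information gained in one round. The linear constraints stop the agent from learning which piece contains the task. Step 1 prevents a few rare points from carrying all the available reward.

### 6.4 Analysis

Over $n$ rounds, the agent learns too little to shrink most pieces by a factor $2^h$. By Lemma 4, the posterior then stays high-dimensional, and every round contributes regret.

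**Theorem 2.** For all $M$, $\varepsilon$ and $n$, there are a distribution $\rho$ satisfying Assumption 1 and a rule for the arm sets such that every agent has
$$
\mathcal R(n)\ge cL^{-5/2}\Big(\Psi_n(M)+\min\{n\varepsilon,d\sqrt n\}\Big).
$$

**Remark 2.** The bound holds for agents that know both $\rho$ and the rule. Earlier tasks therefore cannot help, whatever their number.

## 7 Examples

### 7.1 Affine Subspaces

Let $M$ be a $p$-dimensional disc of radius $1/2$, with $2\le p\le\sqrt n$. Both theorems and Lemma 1(a,b) give
$$\mathcal R^*(n,M,\varepsilon)=\tilde\Theta\big(p\sqrt n+\min\{n\varepsilon,d\sqrt n\}\big).$$
For $\varepsilon=p/\sqrt n$ and $n\ge d^2$, this is $\tilde\Theta(p\sqrt n)$, whereas (1) is at least of order $d\sqrt n$.

### 7.2 Manifolds

A low-dimensional manifold has small entropy, so its regret is decided by its Kolmogorov widths.

**Corollary 1.** Suppose that $2^{H_0}$ balls of radius $1/n$ cover $M$, where $H_0\ge1$. With $\Phi_n=\max_{D\ge1}\min\{\sqrt{nD},\,n\,w_D(M)\}$,
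$$\Phi_n/8\le\mathcal R^*(n,M,0)\le CL^{3/2}\big(\sqrt{H_0}\,\Phi_n+\sqrt n\big).$$

In particular, any curve that spans $\mathbb R^d$ costs at least $\sqrt{(d-1)n}/8$ for large $n$. Smoothness only delays this regime.

**Corollary 2.** Let $p\ge1$, $s\ge2$ and $d\ge2p$ be integers, and let $\kappa\in(0,1]$. Consider the sets $M=f([0,1]^p)$, where $f$ is a $C^s$ map into $\mathbb B$ whose partial derivatives of order $s$ have norm at most $\kappa$. With constants depending on $p$ and $s$,
$$
\sup_M\mathcal R^*(n,M,0)=\tilde\Theta\Big(\sqrt{n\,\min\big\{d,\ 1+(\kappa^2n)^{p/(2s+p)}\big\}}\Big).
$$

The lower bounds in both corollaries use a fixed finite arm set. For $p=1$, $s=2$, $\kappa=1$ and $d\ge n^{1/5}$, the rate is $n^{3/5}$.

### 7.3 Interaction of Dimension and Entropy

The remaining examples need the full strength of the two theorems.

**Corollary 3.** Let $m\ge4$ and $\varepsilon=0$.

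- (a) For $m\times m$ matrices of unit Frobenius norm and rank at most $r\le m$, the minimax regret is $\tilde\Theta(\min\{n,\,m^{3/2}\sqrt{rn}\})$.
- (b) Let $n\ge m^3$. In $\mathbb R^{m^2}$, let $M_1$ be the union of $m$ orthogonal $m$-dimensional unit balls. Let $M_2$ be the union of one such ball and an orthonormal basis. Their minimax regrets are $\tilde\Theta(m^{3/2}\sqrt n)$ and $\tilde\Theta(m\sqrt n)$, respectively.

Part (a) shows that the rate of Lu et al. (2021) cannot be improved under adaptive arm sets. For $r=1$, the set is a closed smooth manifold of dimension $p=2m-2$, and it costs $p^{3/2}\sqrt n$ once $n\ge p^3$.

In part (b), both sets have widths of order one for $D\le m^2/2$ and zero for $D\ge m^2$. Both have metric entropy $\tilde\Theta(m)$ at all scales between $1/n$ and $1/2$. Their regrets nevertheless differ by a factor of $\sqrt m$.

## 8 Discussion and Outlook

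We have characterized the transfer regret attainable from any known task structure. Low intrinsic dimension does not suffice for the rate $p\sqrt n$. Up to logarithms, that rate requires approximation to accuracy $p/\sqrt n$ by $2^H$ parallel $D$-dimensional subspaces whenever $DH\ge p^2$, and this condition is also sufficient.

Several questions remain open. Our bounds differ by a factor $L^4$. The upper bound is not efficient and does not include the cost of learning $M$. For fixed arm sets, Corollary 1 settles sets of small entropy, but we have no characterization for general sets.

## Appendix A Notations

| Notation | Meaning |
|---|---|
| $M$, $\varepsilon$ | Shared structure and bound on the root mean squared distance to it |
| $w_D$, $e_{D,H}$, $\Psi_n$ | Kolmogorov width and the quantities of Definition 1 |
| $\Pi_F$ | Orthogonal projection onto $F$ |
| $X_a$ | $\sum_z a(z)zz^\top$ |
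| $L$, $\ell$ | $\log(2n)$ and $\lceil4\log_2(13n)\rceil$ |
| $S_j$, $\gamma_j$, $\Gamma$ | Pieces, their masses and the total mass |
| $\mathbb P_0$, $\mathbb E_0$ | Law and expectation when rewards are pure $\mathcal N(0,1)$ noise |

## Appendix B Proof of Theorem 1

**Proof of Lemma 2.** Let $V=\mathbb E\,xx^\top$. For $0<\eta<1/D$, put
$$A=V+\Pi_{F^\perp}/D+\eta\,\Pi_F,\qquad A'=V+I/D.$$
The difference $A'-A$ is positive semidefinite with rank at most $D$. Hence $V^{1/2}(A^{-1}-A'^{-1})V^{1/2}$ has rank at most $D$ and lies between $0$ and $I$. Since $\operatorname{tr}(VA'^{-1})\le D\operatorname{tr}V\le D$, we obtain $\operatorname{tr}(VA^{-1})\le2D$. By Cauchy–Schwarz,
$$
\mathbb E\,\xi^\top x^*\le\sqrt{\operatorname{tr}(VA^{-1})\ \mathbb E\,\xi^\top A\xi}\le\sqrt{2D\,\mathbb E\,\xi^\top A\xi}.
$$
As $\eta\to0$, the expectation $\mathbb E\,\xi^\top A\xi$ tends to $\mathbb E(\xi^\top x)^2+\mathbb E\operatorname{dist}(\xi,F)^2/D$. ∎

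**Proof of Theorem 1.** The OFUL algorithm has expected regret at most $CLd\sqrt n$ in our model (Abbasi-Yadkori et al., 2011). It therefore suffices to prove the bound with $n\varepsilon$ in place of the minimum.

*Step 1: the chain.* Let $J\ge0$ be the least integer with $2^J>\Psi_n(M)^2/n$, and put $\delta=\sqrt{2^J/n}$. Then
$$J\le1+\log_2n,\qquad n\delta\le\sqrt n+\sqrt2\,\Psi_n(M).$$
For $0\le j\le J$, the pair $(D,H)=(2^{J-j},2^j)$ has $\sqrt{nDH}>\Psi_n(M)$. Hence $e_{D,H}(M)\le\Psi_n(M)/n<\delta$, and we may choose
$$M\subset F_j+N_j+\delta\mathbb B,\qquad\dim F_j\le2^{J-j},\qquad\log_2|N_j|\le2^j .$$
The space $F_J$ has dimension at most one, and $\delta\ge n^{-1/2}$. Discretizing it gives a set $N_{J+1}$ with $|N_{J+1}|\le3n|N_J|$ and $M\subset N_{J+1}+2\delta\mathbb B$. Put $F_{J+1}=\{0\}$.

For $\theta\in\mathbb B$, let $W=\operatorname{dist}(\theta,M)$. For each $j\le J+1$, fix $c_j=c_j(\theta)\in N_j$ with
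$$\operatorname{dist}(\theta-c_j,F_j)\le\omega:=2\delta+W .$$
Let $Y_j=(c_0,\dots,c_j)$, and let $H_j$ be the logarithm of its number of possible values. Set $D_0=1$ and $D_j=2^{J-j+1}$ for $j\ge1$. Then
$$
D_jH_j\le2^{J+2}\quad(j\le J),\qquad D_{J+1}H_{J+1}\le2^{J+2}+\log(3n). \tag{3}
$$

*Step 2: a finite game.* Let $\mathcal X\subset\mathbb B$ be a finite $n^{-2}$-net and let $\beta=1+2\sqrt L$. Nature chooses $\theta\in\mathcal X$ and a rule that maps histories to nonempty subsets of $\mathcal X$. After playing $x$, the agent sees a sign $y\in\{\pm1\}$ with mean $x^\top\theta/\beta$.

Fix a mixed strategy of nature, and run Thompson sampling with the exact posterior. Let $\mathbb E_k$ condition on the past and on the current arm set. Define
$$m_{-1}=\mathbb E_k\theta,\qquad m_j=\mathbb E_k[\theta\mid Y_j],\qquad\xi_j=m_j-m_{j-1}.$$
The played arm $x_k$ is a conditionally independent copy of the optimal arm $x^*$. The conditional regret of the round is therefore
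$$
\mathbb E_k(\theta-m_{-1})^\top x^*=\sum_{j=0}^{J+1}\mathbb E_k\,\xi_j^\top x^*+\mathbb E_k(\theta-m_{J+1})^\top x^* . \tag{4}
$$

The vector $\xi_0$ is centered and takes at most two values, so it lies on a line through the origin. For $j\ge1$, put $u=\Pi_{F_{j-1}^\perp}(\theta-c_{j-1})$. Since $c_{j-1}$ is a function of $Y_{j-1}$,
$$\Pi_{F_{j-1}^\perp}\xi_j=\mathbb E_k[u\mid Y_j]-\mathbb E_k[u\mid Y_{j-1}].$$
Thus $\mathbb E_k\operatorname{dist}(\xi_j,F_{j-1})^2\le\mathbb E_k\|u\|^2\le\mathbb E_k\omega^2$. Likewise, $\mathbb E_k\|\theta-m_{J+1}\|^2\le\mathbb E_k\omega^2$.

Let $I_{k,j}$ be the mutual information between $Y_j$ and $y_k$ given $x_k$, under $\mathbb E_k$. Pinsker's inequality and the orthogonality of martingale increments give
$$
2\beta^2I_{k,j}\ge\mathbb E_k\big((m_j-m_{-1})^\top x_k\big)^2\ge\mathbb E_k(\xi_j^\top x_k)^2 .
$$
By the chain rule, $\sum_k\mathbb E\,I_{k,j}\le H_j$. This remains true when the arm sets carry information about $\theta$, because they only add nonnegative terms to the chain rule.

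Apply Lemma 2 to each $\xi_j$ in (4), with dimension bound $D_j$, and sum over the rounds. By Cauchy–Schwarz and (3), the Bayesian regret is at most
$$
\sum_{j=0}^{J+1}2\beta\sqrt{nD_jH_j}+\sqrt2\,(J+3)\,n\sqrt{\mathbb E\omega^2}
\le C_1L^{3/2}n\delta+C_1Ln\sqrt{\mathbb EW^2}
$$
for an absolute constant $C_1$.

Let $\bar\varepsilon=\varepsilon+1/n$, and note that $\sqrt{\mathbb EW^2}\le\bar\varepsilon+\mathbb EW^2/\bar\varepsilon$. Apply von Neumann's minimax theorem to the finite game whose payoff is the regret minus $C_1LnW^2/\bar\varepsilon$. It yields one randomized agent whose expected regret, for every $\theta\in\mathcal X$ and every rule, is at most
$$
C_1L^{3/2}n\delta+C_1Ln\big(\bar\varepsilon+W^2/\bar\varepsilon\big). \tag{5}
$$

*Step 3: the original problem.* Show this agent the net points within $n^{-2}$ of $\mathcal A_k$, and play an arm nearest to its choice. Clip $r_k$ to $[-\beta,\beta]$, and return a random sign whose mean is the clipped value divided by $\beta$.

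Let $\theta$ be a net point nearest to $\theta^*$. Clipping changes the mean reward by at most $\int_{\beta-1}^\infty2e^{-v^2/2}\,dv\le n^{-2}$. Hence the conditional law of each sign is within $Cn^{-2}$ of its law in the finite game.

Compare this with the process that first draws the sign from its law in the game, and then draws $r_k$ from its true conditional law given the sign. The two processes are within $C/n$ in total variation. In the second process, the environment is a randomized rule of nature, so (5) applies. The change of process and the rounding together add at most $C$ to the expected regret.

Finally, $\mathbb EW^2\le\bar\varepsilon^2$ by Assumption 1. Averaging (5) over $\theta^*\sim\rho$ completes the proof. ∎

## Appendix C Proof of Theorem 2

**Proof of Lemma 3.** Assume $w_D(M)>0$ and put $m=D+1$. Choose $\theta_1,\dots,\theta_m\in M$ spanning a parallelepiped of maximal volume. This volume is positive. Each $\theta_i$ is a point of $M$ farthest from the span of the others, so its distance to that span is at least $w_D(M)$.

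For $\Delta=\min\{w_D(M),\frac12\sqrt{m/n}\}$, there are thus arms $x^{(1)},\dots,x^{(m)}\in\mathbb B$ with $\theta_j^\top x^{(i)}=\Delta\mathbf 1\{i=j\}$. Let $\rho$ be uniform on the $\theta_i$, and let $n_i$ count the pulls of arm $i$. Pinsker's inequality gives
$$\mathbb E_{\theta_i}n_i\le\mathbb E_0n_i+\tfrac{n\Delta}2\sqrt{\mathbb E_0n_i}.$$
The average over $i$ is at most $n/m+\frac{n\Delta}2\sqrt{n/m}\le3n/4$. The regret is therefore at least $n\Delta/4$. ∎

**Proof of Lemma 4.** Since $R\le12\sqrt n$ and $d\le n$, the choice of $\ell$ ensures
$$
\ell\ge3\log_2(1+R),\qquad2^\ell\ge d\log R^2,\qquad\ell\ge1+\log(1+2nR^4). \tag{6}
$$
For $A\succeq I$ and $X\succeq0$, let
$$\phi(X\mid A)=\log\det(A+X)-\log\det A .$$
This is nondecreasing in $X$, nonincreasing in $A$, and at most $\operatorname{tr}(A^{-1}X)$. For a finite set $S\subset R\,\mathbb B$ and $\lambda\ge1$, define
$$
g_\lambda(S\mid A)=\max_{a:S\to[0,\infty)}\big\{\phi(X_a\mid A)-\lambda|a|\big\}.
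$$
We have $\phi(X_a\mid A)\le d\log(1+|a|R^2/d)\le d\log R^2+|a|$. The first inequality shows that the maximum is attained, and the second that $0\le g_\lambda\le d\log R^2$. At a maximizer $a$, the first-order conditions give
$$
z^\top(A+X_a)^{-1}z\le\lambda\qquad\text{for all }z\in S. \tag{7}
$$

*Step 1: separated sets have large gain.* Call $S$ *$A$-separated* if $(z-z')^\top A^{-1}(z-z')>36$ for all distinct $z,z'\in S$. We claim that in this case
$$
\log_2|S|\le\ell\,g_2(S\mid A). \tag{8}
$$
Let $a$ maximize $g_4(S\mid A)$ and write $\phi=\phi(X_a\mid A)$. Then $\phi\ge4|a|$, so $g_2(S\mid A)\ge\phi-2|a|\ge\phi/2$.

Let $E$ be spanned by the eigenvectors of $A^{-1/2}(A+X_a)A^{-1/2}$ with eigenvalue above $2$. Then $\dim E\le\phi/\log2\le3g_2(S\mid A)$. By (7), each point $A^{-1/2}z$ is within $\sqrt8$ of $E$. The projections of these points onto $E$ have norm at most $R$ and mutual distances above $\sqrt{36-32}=2$. Comparing volumes gives $|S|\le(1+R)^{\dim E}$, and (8) follows from (6).

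*Step 2: one regular piece.* Suppose that $A\succeq I$ and $\log\det A\le D\log2$. The eigenvectors of $A$ with eigenvalue above $2$ span a space $F$ of dimension at most $D$.

Take a maximal subset of $M$ whose mutual distances modulo $F$ exceed $\delta$. It has more than $2^H$ points, because $e_{D,H}(M)>\delta$. Its dilation by $R$, which we call $S^{(0)}$, is $A$-separated, since $v^\top A^{-1}v\ge\operatorname{dist}(v,F)^2/2$ and $R\delta=12$.

Call a subset *large* if it contains at least a fraction $2^{-h}$ of the points. Put $\lambda_i=1+i/\ell$. As long as possible, pass from $S^{(i)}$ to a large subset $S^{(i+1)}$ with
$$g_{\lambda_{i+1}}(S^{(i+1)}\mid A)<\tfrac12\,g_{\lambda_i}(S^{(i)}\mid A).$$
This cannot happen $\ell$ times. Otherwise (6) would give $g_2(S^{(\ell)}\mid A)<1$, whereas $|S^{(\ell)}|\ge2^{H/2}$ and (8) give $g_2(S^{(\ell)}\mid A)\ge h\ge1$.

The process therefore stops at some $i<\ell$. Put $S=S^{(i)}$, $\lambda=\lambda_{i+1}\le2$ and $\gamma=g_\lambda(S\mid A)$. By (8), $\gamma\ge h$. Every large $S'\subset S$ satisfies
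$$
g_\lambda(S'\mid A)\ge\tfrac12\,g_{\lambda-1/\ell}(S\mid A)\ge\gamma/2. \tag{9}
$$
Taking $S'=S$ shows that $g_{\lambda-1/\ell}(S\mid A)\le2\gamma$. If $a'$ maximizes $g_\lambda(S'\mid A)$, then $g_{\lambda-1/\ell}(S\mid A)\ge g_\lambda(S'\mid A)+|a'|/\ell$. Hence
$$
|a'|\le2\ell\gamma. \tag{10}
$$

*Step 3: all pieces.* Start from $A_0=I$. While $\log\det A_{j-1}\le D\log2$, apply Step 2 to $A_{j-1}$, obtaining $S_j$, $\lambda^{(j)}$ and $\gamma_j$. Let $a_j$ be the maximizer that defines $\gamma_j$, and set $A_j=A_{j-1}+X_{a_j}$. By (10),
$$\gamma_j\le\phi(X_{a_j}\mid A_{j-1})=\gamma_j+\lambda^{(j)}|a_j|\le5\ell\gamma_j .$$
The procedure thus stops after finitely many steps $K$, and $D\log2<\log\det A_K\le5\ell\Gamma$. This gives $\Gamma\ge D/(8\ell)$. Moreover, $D<d\le n$ because $e_{D,H}(M)>0$. Therefore
$$\Gamma\le\log\det A_{K-1}+\gamma_K\le n+n\log R^2\le nR^2.$$
By (7), every point of every piece has $z^\top A_K^{-1}z\le2$. Hence
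$$\log\det(I+X_\pi)\le\log\det A_K+\operatorname{tr}(A_K^{-1}X_\pi)\le5\ell\Gamma+2\Gamma,$$
which proves (i).

*Step 4: proof of (ii).* Write $G=I+Y$ and suppose that $G$ captures $S_j$. Let $S'\subset S_j$ be the large subset that witnesses this. Abbreviate $A=A_{j-1}$, $a=a_j$ and $\lambda=\lambda^{(j)}$, and let $a'$ maximize $g_\lambda(S'\mid A)$.

The weights $a+a'$ are admissible for $S_j$. Together with (9), this gives
$$
\begin{aligned}
\phi(X_a\mid A+X_{a'})&=\phi(X_{a+a'}\mid A)-\phi(X_{a'}\mid A)\\
&\le\big(\gamma_j+\lambda|a|+\lambda|a'|\big)-\big(\gamma_j/2+\lambda|a'|\big)\\
&=\phi(X_a\mid A)-\gamma_j/2 .
\end{aligned}
$$
Since $A+Y\succeq G$, inequality (10) gives
$$\phi(X_{a'}\mid A+Y)\le\operatorname{tr}(G^{-1}X_{a'})\le|a'|/(8\ell)\le\gamma_j/4 .$$
By the monotonicity properties of $\phi$,
$$
\phi(X_a\mid A+Y)\le\phi(X_{a'}\mid A+Y)+\phi(X_a\mid A+Y+X_{a'})\le\phi(X_a\mid A)-\gamma_j/4 .
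$$
For a piece that is not captured, we still have $\phi(X_a\mid A+Y)\le\phi(X_a\mid A)$. Summing over $j$, both sides telescope:
$$
\log\det(A_K+Y)-\log\det G\le\log\det A_K-\frac14\sum_{j\text{ captured}}\gamma_j .
$$
As $\log\det(A_K+Y)\ge\log\det A_K$, property (ii) follows. ∎

**Proof of Theorem 2.** It suffices to prove the following claim for every compact $M\subset\mathbb B$ and all $D,H\ge1$. With
$$\delta=\tfrac12\min\big\{e_{D,H}(M),\sqrt{DH/n}\big\},$$
some distribution on $M$ forces regret at least $cn\delta/\ell^{5/2}$.

Indeed, the claim gives the term $\Psi_n(M)$ directly. For the other term, fix $\theta_0\in M$ and consider the ball with center $(1-\varepsilon/2)\theta_0$ and radius $\varepsilon/2$. It lies in $\mathbb B$ and within $\varepsilon$ of $M$. By Lemma 1(b), the claim applied to this ball gives the term $\min\{n\varepsilon,d\sqrt n\}$. We then keep the harder of the two instances.

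*Step 1: reductions.* We have $w_D(M)\ge2\delta$ and $\sqrt{nD}\ge2n\delta/\sqrt H$. So Lemma 3 proves the claim if $\delta<n^{-1/2}$ or $H<160\ell^2$. Applied with $n$ in place of $D$, it also proves the claim if $w_n(M)\ge\delta/2$.

Otherwise, $M$ lies within $\delta/2$ of a subspace $E$ of dimension at most $n$, and $e_{D,H}(\Pi_EM)>\delta$. We offer only arms in $E$, whose rewards depend only on $\Pi_E\theta^*$. We may therefore replace $M$ by $\Pi_EM$ and $\mathbb R^d$ by $E$.

Lemma 4 now applies, and we use the environment of Section 6.3. Put $\Delta=1/(2\ell R)=\delta/(24\ell)$. Every offered arm satisfies
$$
|s_k(z)|\le1,\qquad\sum_z\mu_k(z)s_k(z)^2\le\Delta^2,\qquad\sum_{z\in S_j}\mu_k(z)s_k(z)=0\quad\text{for all }j. \tag{11}
$$
From $4n\delta^2\le DH$, $\Gamma h\ge DH/(16\ell^2)$ and $\gamma_j\ge h\ge80\ell$, we also have
$$
n\Delta^2\le\Gamma h/144,\qquad K\le\Gamma/h\le\Gamma/(80\ell). \tag{12}
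$$

*Step 2: regret in terms of effective dimension.* Write the mass of $z$ at the start of round $k$ as $\pi(z)Z_k(z)$. Under $\mathbb P_0$, the sequence $Z_k(z)$ is a martingale. While $z$ is active, it equals the likelihood ratio of the history under the task $z/R$ with respect to $\mathbb P_0$.

Let $v_k(z)=\max_{x\in\mathcal A_k}x^\top z/R$. Instantaneous regrets are nonnegative, so we may discard the inactive points. By the last identity in (11),
$$
\mathcal R(n)\ge\frac1\Gamma\sum_{k=1}^n\mathbb E_0\sum_z\mu_k(z)\big(v_k(z)-s_k(z)\big)=\frac1\Gamma\sum_{k=1}^n\mathbb E_0\sum_z\mu_k(z)v_k(z). \tag{13}
$$
The definition of $\mathcal A_k$ gives $v_k(z)=\Delta\|\Pi G_k^{-1/2}z\|\ge0$, where $\Pi$ is an orthogonal projection of corank at most $K$. For active $z$, this norm is at most $\sqrt{168\ell}$. Put
$$T_k=\sum_z\mu_k(z)\,z^\top G_k^{-1}z=\operatorname{tr}(I-G_k^{-1}).$$
Then
$$
\sum_z\mu_k(z)v_k(z)\ge\frac{\Delta\operatorname{tr}\big(\Pi(I-G_k^{-1})\big)}{\sqrt{168\ell}}\ge\frac{\Delta\,(T_k-K)}{\sqrt{168\ell}} . \tag{14}
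$$

*Step 3: three error terms.* Fix a round $k$, and consider the state after its deactivations.

Let $U_1$ be the total mass of the inactive points. By concavity, an update of the masses does not increase $\log\det(I+X_\mu)$ in $\mathbb P_0$-expectation. Deactivating a point of mass $u$ changes this quantity by
$$\log\big(1-u\,z^\top(I+X_\mu)^{-1}z\big)\le-168\ell u .$$
The log-determinant is nonnegative, and it is initially at most $7\ell\Gamma$ by Lemma 4(i). Hence $\mathbb E_0U_1\le\Gamma/24$.

Let $U_2$ be the total mass of the points with $Z_k(z)>2^{h-1}$. By (11),
$$
\mathbb E_0\sum_z\pi(z)Z_k(z)\log Z_k(z)=\frac12\sum_{i<k}\mathbb E_0\sum_z\mu_i(z)s_i(z)^2\le\frac{n\Delta^2}2 .
$$
We have $u\log u\ge-1/2$ for all $u>0$, and $\log2^{h-1}\ge h/2$. With (12), this yields $\mathbb E_0U_2\le(n\Delta^2+\Gamma)/h\le\Gamma/24$.

Let $U_3=\sum_j\big|\sum_{z\in S_j}\pi(z)Z_k(z)-\gamma_j\big|$. The mass of $S_j$ is a martingale that starts at $\gamma_j$. Its increment in round $i$ has conditional variance
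$$
\sum_{z,z'\in S_j}\mu_i(z)\mu_i(z')\big(e^{s_i(z)s_i(z')}-1\big)\le\Big(\sum_{z\in S_j}\mu_i(z)s_i(z)^2\Big)^2 .
$$
Here we used $e^u-1\le u+u^2$ for $|u|\le1$, and the linear term vanishes by (11). The sum of these variances over $j$ is at most $\Delta^4$. Cauchy–Schwarz and (12) give
$$\mathbb E_0U_3\le\sqrt{Kn\Delta^4}\le\Delta\Gamma\le\Gamma/24 .$$

By Markov's inequality, the event $\mathcal E_k=\{U_1+U_2+U_3\le\Gamma/4\}$ has $\mathbb P_0$-probability at least $1/2$.

*Step 4: the effective dimension stays large.* Work on $\mathcal E_k$. The total mass is at most $2\Gamma$, so the eigenvalues of $G_k$ lie in $[1,1+2nR^4]$. The inequality $\log u\le(1+\log u)(1-1/u)$ for $u\ge1$, together with (6), gives $\log\det G_k\le\ell T_k$. By Lemma 4(ii),
$$\sum_{j\text{ captured by }G_k}\gamma_j\le4\ell T_k .$$

Now let $S_j$ be a piece that is not captured. Its points with both $z^\top G_k^{-1}z\le1/(8\ell)$ and $Z_k(z)\le2^{h-1}$ have total mass at most $2^{-h}\cdot2^{h-1}\gamma_j=\gamma_j/2$. Every other point is inactive, or is counted in $U_2$, or is active with $z^\top G_k^{-1}z>1/(8\ell)$. Over all pieces, the points of the last kind have mass at most $8\ell T_k$. Therefore
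$$
\frac12\sum_{j\text{ not captured}}\gamma_j\le U_1+U_2+U_3+8\ell T_k\le\frac\Gamma4+8\ell T_k .
$$
The two estimates give $\Gamma\le\Gamma/2+20\ell T_k$. With (12), we conclude that $T_k-K\ge\Gamma/(80\ell)$ on $\mathcal E_k$.

Inserting this into (13) and (14) yields
$$
\mathcal R(n)\ge\frac n2\cdot\frac{\Delta}{80\ell\sqrt{168\ell}}\ge\frac{c\,n\delta}{\ell^{5/2}},
$$
which is the claim. ∎

## Appendix D Proofs of Lemma 1 and the Corollaries

**Proof of Lemma 1.** (a) We have $e_{D,H}=0$ for $D\ge D_0$ and $n\,e_{D,H}\le1$ for $H\ge H_0$. All other pairs have $DH\le D_0H_0$.

(b) Let $M\subset F+N+\delta\mathbb B$ with $\dim F\le D$ and $|N|\le2^D$. The disc has a $D$-dimensional central section whose directions are orthogonal to $F$. Projecting onto these directions, we find that $2^D$ balls of radius $\delta$ cover a $D$-dimensional ball of radius $a$. Comparing volumes gives $\delta\ge a/2$.

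(c) Let $\dim F\le mp/4$. One of the subspaces, say $E$, has $\operatorname{tr}(\Pi_E\Pi_F)\le p/4$. Hence $E$ contains a subspace of dimension $p'\ge p/2$ on which $\operatorname{dist}(v,F)\ge\|v\|/\sqrt2$.

The unit sphere of this subspace projects onto a unit ball of dimension $p'-1$. It therefore contains $4^{p'-1}>2^{p/4}$ points at mutual distance at least $1/4$. Modulo $F$, their distances exceed $1/6$, so no translate of $F+\frac1{12}\mathbb B$ contains two of them. ∎

**Proof of Corollary 1.** The lower bound is Lemma 3. For the upper bound, $e_{D,H}\le w_D$ always holds, and $n\,e_{D,H}\le1$ for $H\ge H_0$. Thus $\Psi_n\le\sqrt{H_0}\,\Phi_n+1$, and Theorem 1 applies. ∎

The last two proofs use the following fact. If a set contains $m$ orthogonal vectors of length $a$, then for $D\le m$,
$$w_D\ge a\sqrt{1-D/m}. \tag{15}$$
Indeed, the squared norms of their projections onto a $D$-dimensional subspace sum to at most $a^2D$.

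**Proof of Corollary 2.** Constants in this proof may depend on $p$ and $s$. Split $[0,1]^p$ into $b^p$ equal cubes. By Taylor's theorem, the image of each cube lies within $C\kappa b^{-s}$ of a subspace of dimension at most $C$.

Summing these subspaces gives $w_D\le C\kappa D^{-s/p}$ for $D\ge C$, and $w_d=0$. Consequently,
$$\Phi_n^2\le Cn\min\big\{d,\ 1+(\kappa^2n)^{p/(2s+p)}\big\}.$$
Taking $b=\lceil Cn\rceil$ and covering each local subspace separately gives $H_0\le CL$. Corollary 1 now yields the upper bound.

For the lower bound, let $b\ge0$ be the largest integer with $b^p\le\min\{d/2,(\kappa^2n)^{p/(2s+p)}\}$. If $b\le1$, the claimed rate is of order $\sqrt n$. It follows from Lemma 3 for an affine $f$ whose image contains two orthogonal vectors of constant length.

If $b\ge2$, fix a smooth function $\psi:\mathbb R^p\to[0,1]$ with support in $(0,1)^p$ and maximum one. With $a=c\kappa b^{-s}$, define
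$$
f(u)=\Big(\frac{u}{2\sqrt p},\ \big(a\,\psi(bu-i)\big)_{i\in\{0,\dots,b-1\}^p}\Big)\in\mathbb R^{p+b^p}\subset\mathbb R^d .
$$
The bumps have disjoint supports, so $f$ is admissible for small $c$. Its image is a graph, hence an embedded manifold.

The projection of this image onto the last $b^p$ coordinates contains $b^p$ orthogonal vectors of length $a\ge c\sqrt{b^p/n}$. Projections do not increase widths. So (15) and Lemma 3, with $D=\lfloor b^p/2\rfloor$, give regret at least $c\sqrt{nb^p}$. ∎

**Proof of Corollary 3.** (a) Matrices supported on disjoint blocks of $r$ rows form $\lfloor m/r\rfloor$ orthogonal subspaces of dimension $mr$. Lemma 1(c) gives $\Psi_n\ge c\min\{n,\sqrt{m^3rn}\}$.

Conversely, every matrix in the set equals $UV^\top$, with $m\times r$ factors satisfying $\|U\|_{\mathrm{op}}\le1$ and $\|V\|_F\le1$. Covering both factors shows that Lemma 1(a) applies with $D_0=m^2$ and $H_0\le CmrL$. Since also $\Psi_n\le n$, the two theorems give the result.

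(b) For $M_1$, apply Lemma 1(c) with $p=m$, and Lemma 1(a) with $D_0=m^2$ and $H_0\le CmL$.

For $M_2$, the lower bound follows from (15) and Lemma 3. For the upper bound, $e_{D,H}(M_2)\le1/n$ in each of three cases:

- $D\ge m^2$;
- $D\ge m$ and $2^H>m^2$;
- $H\ge CmL$.

Every remaining pair has $DH\le Cm^2L$. Hence $\Psi_n(M_2)\le Cm\sqrt{nL}$, and Theorem 1 completes the proof. ∎
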